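# NORMAL AND STABLE LIMIT DISTRIBUTIONS OF THE SQUARE DEVIATION OF THE TRIGONOMETRIC LEAST SQUARES ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is fitted to $n$ observations by least squares with $N$ trigonometric terms, where $N/n\to\gamma\in(0,1)$. The design is independent and uniform, the errors are Gaussian, and the squared approximation error is $o(1/N)$. The limit distribution of the integrated square deviation is found for every $\gamma\ne1-8/(3\pi)$. It is normal below this value. Above it, it is a totally skewed stable law whose index $\alpha$ solves $\frac4\pi\int_0^1 s^{2\alpha}(1+s^2)^{-1}ds=\gamma$.

2020 *Mathematics Subject Classification.* 62G08, 60F05, 60B20.

*Key words and phrases.* Regression, square deviation, least squares, stable law, Christoffel function.

**1.** Let $Y_i=m(X_i)+\sigma\xi_i$, $i=1,\dots,n$, where $X_i\in[0,1)$. Let $g_n$ be the least squares estimator of $m$ among trigonometric polynomials of degree $\lambda$, and put $N=2\lambda+1$. We study the square deviation
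$$T_n=\int_0^1(g_n(x)-m(x))^2dx .$$

Limit theory for such quantities goes back to Bickel and Rosenblatt [2]. Hall [3] and Nadaraya [4] introduced the martingale method. Absava and Nadaraya [1] used it to treat a whole class of ratio estimators at once and obtained a normal limit in each of their examples. In their regression results the random denominator is multiplied out, and the number of degrees of freedom is $o(n)$.

The estimator $g_n$ is a ratio too, its denominator being the empirical Gram matrix. The usual theory [5], [6] takes $N\log N/n$ small, so that this matrix is close to the identity. For $N$ proportional to $n$, Li, Xie and Wang [7] proved normal limits for the risk when the regressors are built from independent coordinates.

Trigonometric regressors behave differently. Bass and Gröchenig [8] showed that the holes of a Poisson sample prevent stable sampling. Tucci and Whiting [9] bounded the smallest eigenvalue in the square case. In simulations, Nordio, Chiasserini and Viterbo [10] observed a power law for the small eigenvalues and a blow-up of the mean error near $N/n=0.35$. We know of no published limit distribution for $T_n$ in this range.

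Our aim is to find that distribution with the denominator kept in place. For uniform design, Gaussian errors and small approximation error, we show that normality persists far beyond $N=o(n)$, ends at an explicit ratio, and is then replaced by stable laws.

The stable laws come from rare sparse stretches of the sample. Their shape is found in § 3, by a harmonic function in a strip as in Davis [11]. The exact power form of the tail is obtained in § 6 by moving a single observation, in the spirit of Kesten's ratio argument [12]. Independence of distant stretches is proved in § 7 by a comparison of reproducing kernels, related to that of Lubinsky [13], combined with a dilation of the sample.

**2.** The following conditions are imposed throughout.

1°. The $X_i$ are uniform on $[0,1)$, the $\xi_i$ are standard normal, all these variables are independent, and $\sigma>0$.

2°. $N/n\to\gamma\in(0,1)$.

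3°. $N\int_0^1(m-m_\lambda)^2dx\to0$, where $m_\lambda$ is the Fourier sum of $m$ of degree $\lambda$.

Condition 3° holds in the periodic Sobolev space of order $1/2$. The function
$$\Psi(s)=\frac2\pi\int_0^\infty\frac{e^{-st}}{\cosh t}\,dt=\frac4\pi\int_0^1\frac{u^s}{1+u^2}\,du$$
decreases from $1$ to $0$ on $[0,\infty)$. Define $\alpha$ by $\Psi(2\alpha)=\gamma$. The values $\alpha=2$ and $\alpha=1$ correspond to
$$\gamma_2=1-\frac8{3\pi}=0.151\ldots,\qquad \gamma_1=\frac4\pi-1=0.273\ldots$$

**Theorem 2.1.** *Let 1°–3° hold and let $\gamma\neq\gamma_2$. There are constants $a_n$ and $b_n>0$, not depending on $m$ or $\sigma$, with the following properties.*

a) *If $\gamma<\gamma_2$, then $a_n\asymp N$, $b_n\asymp\sqrt N$ and*
$$b_n^{-1}(\sigma^{-2}NT_n-a_n)\xrightarrow{d}N(0,1).$$

b) *If $\gamma>\gamma_2$, then $b_n=N^{1/\alpha+o(1)}$ and*
$$b_n^{-1}(\sigma^{-2}NT_n-a_n)\xrightarrow{d}\mathcal S_\alpha ,$$
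*where $\mathcal S_\alpha$ is stable with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. For $\gamma<\gamma_1$ one has $a_n\asymp N$. For $\gamma>\gamma_1$ one may take $a_n=0$, and $\mathcal S_\alpha$ is then positive.*

*Remark.* For known $\sigma$, the theorem gives the asymptotic critical value of the test of $m=m_0$ based on $T_n$. It also shows that $T_n$ is bounded in probability for $\gamma<\gamma_1$ and tends to infinity for $\gamma>\gamma_1$. The single value $\gamma=\gamma_2$ is not covered. In b), $b_n$ is defined as a quantile in § 7, and the factor $N^{o(1)}$ is not evaluated.

*Notation.* Put $\rho=1/\gamma$ and $\theta=2\alpha$, so that $\rho\Psi(\theta)=1$. Stretch $[0,1)$ to the circle $\mathbb T=\mathbb R/N\mathbb Z$, and put $x_i=NX_i$ and $\langle x\rangle=1+\operatorname{dist}(x,N\mathbb Z)$.

Let $\mathcal T\subset L_2(\mathbb T)$ be the real trigonometric polynomials of degree at most $\lambda$. They have exponential type less than $\pi$. Conversely, by Poisson summation, the $N$-periodization of an integrable real entire function of type at most $\pi$ lies in $\mathcal T$.

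Let $e_x\in\mathcal T$ represent evaluation at $x$, so that $\|e_x\|=1$ and $|e_x(y)|\le C/\langle y-x\rangle$. Take $\varepsilon=N^{-C_0}$, with $C_0$ large in terms of $\gamma$, and put
$$A=\sum_i e_{x_i}\otimes e_{x_i},\qquad B_t=(A+t)^{-1},\qquad B=B_\varepsilon,\qquad \eta=\sum_i\delta_{x_i}+\varepsilon\,dx .$$
Then $K(x,y)=(Be_x,e_y)$ is the reproducing kernel of $\mathcal T$ in $L_2(\eta)$, and
$$K(x):=K(x,x)=\max_{F\in\mathcal T}\frac{F(x)^2}{\int F^2d\eta}\le\frac1\varepsilon .$$
Given the sample, let $Z$ be a centred Gaussian process with covariance $K$. If $s_j$ are the eigenvalues of $A$, then
$$Q:=\int_{\mathbb T}Z^2dx\overset d=\sum_j\frac{\xi_j^2}{s_j+\varepsilon}.$$
We prove the theorem for $Q$ and return to $T_n$ at the end of § 7.

**3. Sparse stretches of a Poisson sample.** Let $\mathcal G$ consist of the functions
$$G(z)=\int\log|1-t/z|\,\omega(dt)$$
that are integrable and a.e. non-negative on $\mathbb R$, where $\omega$ is a probability measure on $\mathbb R$ with $\int\log(1+|t|)\,d\omega<\infty$. Such a $G$ is the Poisson integral of its boundary values. Hence $\frac{\log2}2\,\omega(|t|\ge R)\le G(iR)\le(\pi R)^{-1}\int G$, and
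$$\omega(|t|\ge R)\le R^{-1}\int G. \tag{3.1}$$
Put $G_0(x)=\operatorname{arcosh}(1/|x|)$ for $|x|\le1$, and $G_0=0$ elsewhere on $\mathbb R$.

**Lemma 3.1.** *For $G\in\mathcal G$ and $s>0$,*
$$\int(1-e^{-sG})\,dx\ge s\Psi(s)\int G\,dx .$$
*Equality is possible only if $G=0$ or $G=G_0(\cdot/a)$ for some $a>0$.*

*Proof.* Let $G\ne0$ and $\Phi(u)=1-e^{-su}$. The function
$$W(z)=\int\Big[\log(1-t/z)-\frac{i\pi}2\operatorname{sgn}t\Big]\omega(dt)$$
maps the upper half-plane into $\Omega=\{u+iv:u>0,\ |v|<\pi/2\}$, and $\operatorname{Re}W=G$. As $y\to\infty$, $W(iy)$ tends to a point $iv_0$. Here $|v_0|<\pi/2$, since otherwise $\omega$ lives on one open half-line and $G$ is not integrable on the other.

Let $H$ be the bounded harmonic function in $\Omega$ with boundary values $\Phi(u)$. Since $\Phi(u)$ is strictly superharmonic, $0<H<\Phi(u)$ in $\Omega$. The map $\sinh$ takes $\Omega$ onto the right half-plane and takes $t\pm i\pi/2$ to $\pm i\cosh t$. Poisson's formula and an integration by parts give, as $u+iv\to iv_0$,
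$$\frac{H(u+iv)}u\to\int_0^\infty\Phi'(t)\,d\Big[\frac2\pi\arctan\frac{\sinh t}{\cos v_0}\Big]\ge s\Psi(s).$$
The inequality holds because $\Phi'$ decreases, and it is strict unless $v_0=0$. Moreover $\pi yH(W(iy))\to\int H(W(x))\,dx$ and $\pi yG(iy)\to\int G$. Therefore
$$\int\Phi(G)\ge\int H(W(x))\,dx\ge s\Psi(s)\int G .$$

In case of equality, $v_0=0$ and $W(x)\in\partial\Omega$ a.e. Then $\sinh W$ has positive real part with boundary values zero a.e. It is bounded outside every neighbourhood of $0$ and tends to $0$ along $iy$. So $\sinh W=ia/z$, which gives $G=G_0(\cdot/a)$. □

For densities $\varphi,\psi$ on $\mathbb R$, write $\mathcal I(\varphi|\psi)=\int(\varphi\log(\varphi/\psi)-\varphi+\psi)$ and $\mathcal I(\varphi)=\mathcal I(\varphi|\rho)$. Put
$$\nu=\rho e^{-\theta G_0},\qquad \tau=\int G_0(1-\nu)\,dx .$$
The set $\{G_0>t\}$ has length $2/\cosh t$. Hence $\rho\int(1-e^{-\theta G_0})=\theta\int G_0$, and $\mathcal I(\nu)=\theta\tau$. In particular, $\tau>0$.

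For a configuration $\Pi$ and a scale $L$, let $\nu_{L,c}=L^{-1}\sum_{x\in\Pi}\delta_{(x-c)/L}$. Let $d(c)$ be the bounded Lipschitz distance between the restrictions of $\nu_{L,c}$ and $\nu$ to $[-2,2]$.

Suppose $\Pi$ is Poisson with intensity tending to $\rho$, and $L\to\infty$. Then $\nu_{L,0}$ satisfies the large deviation principle in the vague topology, with speed $L$ and good rate function $\mathcal I$, infinite on measures without density. This is the standard Poisson form of Sanov's theorem; see [14].

Fix $M,\kappa>0$. Let $\mathcal B_L(t)$ be the event that some real entire function $F$ satisfies
$$|F(z)|\le e^{ML}(1+|z|)^\kappa e^{\pi|\operatorname{Im}z|},\qquad \max_{|z|\le1}|F|\ge e^{tL},\qquad |F|\le L^\kappa\ \text{ on }\ \Pi\cap[-L^2,L^2].$$

**Lemma 3.2.** *Let $L\to\infty$ and $t\to\tau$, and let the intensity of the Poisson process $\Pi$ tend to $\rho$. Then $P(\mathcal B_L(t))\le e^{-(\theta\tau-o(1))L}$. For every $\delta_1>0$,*
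$$\limsup L^{-1}\log P\big(\mathcal B_L(t),\ d(0)\ge\delta_1\big)<-\theta\tau .$$

*Proof.* Choose lengths $l_k>0$. Call $\Pi$ regular if, for every $k\ge1$, at most $L/k$ of its points in $[-kL,kL]$ are followed by a gap shorter than $l_k$. For an interval of length $2l$ containing $\#$ points, $E e^{s(\#-1)_+}=1+O_s(l^2)$. Use two families of disjoint such intervals and the exponential Chebyshev inequality. This shows that, for small enough $l_k$, irregularity has probability at most $e^{-2\theta\tau L}$.

By the large deviation principle and the goodness of $\mathcal I$, it remains to prove a deterministic claim: *if regular configurations in $\mathcal B_L(t)$ satisfy $\nu_{L,0}\to\varphi$, then $\mathcal I(\varphi)\ge\theta\tau$, with equality only for $\varphi=\nu$.* We may assume $\mathcal I(\varphi)<\infty$.

Put
$$u_L(z)=(2L)^{-1}\log|F(Lz)^2-4L^{2\kappa}| .$$
We use the compactness theorem for subharmonic functions [15, Theorems 3.2.12–13]. A subsequence of $u_L$ converges, in $L^1_{\rm loc}(\mathbb C)$ and in $L^1_{\rm loc}(\mathbb R)$, to a subharmonic function $u$ with $u\le M+\pi|\operatorname{Im}z|$ and $u(0)\ge\tau$. The Riesz measures converge vaguely to the Riesz measure $\mu_u$ of $u$.

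Each gap of $\Pi$ in $[-L^2,L^2]$ either contains two zeros of $F^2-4L^{2\kappa}$, or has $|F|\le2L^\kappa$ throughout. Split $\varphi=\varphi_1+\varphi_2$ according to the kind of gap that follows a point. Then $\varphi_1\le\mu_u$.

Gaps of the second kind lie, after scaling, in $\{u_L\le o(1)\}$. Those longer than $l_k$ therefore contribute to $\varphi_2$ a density at most $l_k^{-1}1_{\{u\le0\}}$. The others contribute mass at most $1/k$ on $(-k,k)$. Consequently
$$\mu_u\ge\varphi\,1_{\{u>0\}}\,dx. \tag{3.2}$$

For large $R$, let $E$ be the union of $\{|x|\ge R\}$ and finitely many closed intervals contained in the open set $\{u<1/R\}$. Choose them so that the integral of $G_0(x/R)\varphi(x)$ over $\{u\le0\}\setminus E$ is at most $1/R$. Let $G_R$ be the Green function of $\mathbb C\setminus E$ with pole at $0$. It belongs to $\mathcal G$, with $\omega$ the harmonic measure at $0$, and $G_R\le G_0(\cdot/R)$ on $\mathbb R$.

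The Riesz measure of $\pi|\operatorname{Im}z|$ is $dx$. The Poisson–Jensen formula [16] for $u-\pi|\operatorname{Im}z|$, together with (3.1) and (3.2), gives
$$\tau-\frac2R\le\Big(1+\frac MR\Big)\int G_R-\int G_R\,\varphi. \tag{3.3}$$
For every $s>0$ we have the identity
$$\mathcal I(\varphi)=\rho\int(1-e^{-sG_R})-s\int G_R\,\varphi+\mathcal I(\varphi|\rho e^{-sG_R}).$$
First take $s=\theta/2$. Since $\rho\Psi(s)>1$, Lemma 3.1 and (3.3) show that $\int G_R$ stays bounded as $R\to\infty$. Then take $s=\theta$:
$$\mathcal I(\varphi)\ge\theta\tau+\mathcal D(G_R)+\mathcal I(\varphi|\rho e^{-\theta G_R})-o(1),$$
where $\mathcal D(G)=\int[\rho(1-e^{-\theta G})-\theta G]\ge0$. Thus $\mathcal I(\varphi)\ge\theta\tau$.

Suppose equality holds, so that both non-negative terms tend to zero. By (3.1), a subsequence of the $G_R$ converges a.e. and in $L^1_{\rm loc}(\mathbb R)$ to some $G\in\mathcal G$. Also by (3.1), $G_R(x)\to0$ as $|x|\to\infty$, uniformly in $R$. The integrand of $\mathcal D(G_R)$ is therefore non-negative outside a fixed interval.

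Fatou's lemma gives $\mathcal D(G)=0$ and $\varphi=\rho e^{-\theta G}$. As $\mathcal I(\varphi)>0$, Lemma 3.1 yields $\varphi=\nu(\cdot/a)$. Then $\mathcal I(\varphi)=a\theta\tau$, so $a=1$. □

For a fixed $\zeta>0$, write $\Sigma(x)=\sum_{y\in\Pi}\log^+(\zeta L/|x-y|)$.

**Lemma 3.3.** *There is a continuous function $u_0$ on $\mathbb R$, vanishing outside $(-1,1)$ and with $u_0(0)=\tau$, for which the following holds. Let $L\to\infty$ and $\pi_L\to\pi$, and take configurations with $d(0)\to0$. Then there are real entire functions $F_0$ of type at most $\pi_L$ that vanish on $\Pi\cap[-L,L]$ and satisfy, uniformly,*
$$|F_0(x)|\le(1+x^2)^{-1}e^{L(u_0(x/L)+o(1))}\qquad(x\in\mathbb R),$$
$$|F_0(x)|\ge e^{L(u_0(x/L)-o(1))-\Sigma(x)}\qquad(|x|\le L/2).$$
*For $y\in\Pi\cap[-L,L]$, the same bounds hold for $F_0(x)/(x-y)$, with $y$ omitted from $\Sigma$.*

*Proof.* Let $u_0$ be the Green potential of $(1-\nu)1_{[-1,1]}$ in the plane slit along $\{|x|\ge1\}$. It has the stated properties. The harmonic measure at $x\in(-1,1)$ has density $\sqrt{1-x^2}/(\pi|s-x|\sqrt{s^2-1})$ on $|s|>1$. Hence
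$$u_0(t)=\int_{-1}^1\log|t-s|\,(\nu(s)-1)\,ds+\int_{|s|>1}\log|t-s|\,\beta(s)\,ds,$$
$$\beta(s)=\frac{|s|}{\pi\sqrt{s^2-1}}\int_{-1}^1\frac{1-x^2}{s^2-x^2}\,\frac{1-\nu(x)}{\sqrt{1-x^2}}\,dx .$$
The substitution $x=1/\cosh u$ gives
$$\int_{-1}^1\frac{1-\nu(x)}{\sqrt{1-x^2}}\,dx=\pi(1-\rho\Psi(\theta))=0 .$$
Both $1-\nu(x)$ and $(1-x^2)/(s^2-x^2)$ decrease strictly in $|x|$. So $\beta>0$ by Chebyshev's integral inequality. Also $\beta(s)=O(s^{-2})$ at infinity.

Fix $R>2$. Let the points $t_i$ consist of $L^{-1}(\Pi\cap[-L,L])$ and of additional points in $1<|s|<R$. Choose the additional points so that their counting measure, divided by $L$, converges to $(1+\beta)\,ds$ there. Set
$$F_0(Lt)=\prod_i(t-t_i)\cdot\frac{\sin(\pi_LLt)}{\prod_{|j|\le RL}\big(t-j\pi/(\pi_LL)\big)} .$$
Estimate the fraction by Riemann sums, letting the sine absorb the nearest factor. In the first product, truncate the logarithmic singularity and use weak convergence. This gives
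$$L^{-1}\log|F_0(Lt)|\le u_R(t)+o(\log(2+|t|)),\qquad u_R(t)=u_0(t)-\int_{|s|>R}\log|t-s|\,\beta(s)\,ds .$$
For $|t|\le1/2$, truncation at distance $\zeta$ gives the lower bound $u_R(t)-o(1)-\Sigma(Lt)/L$.

Now $u_R\le u_0+CR^{-2}$ everywhere, and $u_R\ge u_0-CR^{-1}\log R$ on $[-1,1]$. At infinity, $u_R(t)=-c_R\log|t|+O(1)$ with $c_R=\int_{|s|>R}\beta>0$. Letting $R\to\infty$ slowly proves both bounds. Removing one factor $t-t_i$ does not affect the argument. □

**4. Moments and correlations.** In this section the sample has $n$ or $n-1$ points, and $n$ is large. A *field* is a random function on $\mathbb T$ that is determined by the sample and commutes with rotations. For a field $h$, write $\|h\|_q=(E|h(0)|^q)^{1/q}$. Put
$$\mathcal E_x(F)=\int\frac{F(y)^2}{\langle y-x\rangle^2}\,\eta(dy),\qquad U(x)=\mathcal E_x(1),\qquad V(x)=\max_{F\in\mathcal T}\ \max_{z\in\mathbb C,\,|z-x|\le1}\frac{|F(z)|^2}{\mathcal E_x(F)} .$$
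The field $U$ has bounded exponential moments. Also $K(y)\le V(x)\le N^{C_0+3}$ for $|y-x|\le1$.

**Lemma 4.1.** *For $p<\alpha$, $\|V\|_p$ is bounded. There is a field $\Gamma\ge1$, with $\|\Gamma\|_q$ bounded for every $q$, such that*
$$F(x)^2\le\Gamma(x)K(x)\mathcal E_x(F),\qquad F\in\mathcal T. \tag{4.1}$$

*Proof.* Fix $p<\alpha$, $c>0$ and an integer $r\geq1$. We first show that, for points $z_1,\dots,z_r$ at mutual distances at least $v^c$,
$$P\big(\min_iV(z_i)>v\big)\le Cv^{-rp}. \tag{4.2}$$
The event is decreasing in the sample. At the cost of a factor $2$, we may therefore use a Poisson sample with mean size $n-1$. We may also assume that $v$ is large and $v\le N^{C_0+3}$.

Suppose $V(0)>v$, and take a corresponding $F$ with $\mathcal E_0(F)=1$. Let $y$ maximize $|F(y)|\langle y\rangle^{-\kappa}$, where $\kappa\geq3$, and put $j=\lfloor y\rfloor$. The Phragmén–Lindelöf theorem gives
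$$|F(y)|\ge c_\kappa\sqrt v\,\langle y\rangle^\kappa,\qquad |F(j+z)|\le C_\kappa|F(y)|(1+|z|)^\kappa e^{\pi|\operatorname{Im}z|}.$$
At sample points, $|F(x_i)|\le\langle y\rangle\langle x_i-y\rangle$. A constant multiple of $F$ therefore realizes the event $\mathcal B_{L_j}(\tau)$ centred at $j$, with $M=2\tau$ and
$$e^{\tau L_j}=c'_\kappa\sqrt v\,\langle j\rangle^{\kappa-1}.$$
Here $L_j=O(\log N)$, so the window fits on the circle.

By Lemma 3.2 this event has probability at most $C(v\langle j\rangle^{2\kappa-2})^{-p}$. For large $\kappa$, the sum over all $j$ is $O(v^{-p})$, and the sum over $\langle j\rangle\ge v^c/4$ is $O(v^{-rp})$. The remaining events attached to different $z_i$ are independent. This proves (4.2), and $r=1$ gives the moment bound.

Next take a real $z$ and put $z'=z+i$. The function
$$y\mapsto\frac{F(y)-F(z')}{e^{2\pi i(y-z')/N}-1}$$
lies in the complexification of $\mathcal T$. Its denominator has modulus comparable to $\langle y-z\rangle/N$. The definition of $K$ gives
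$$|F(x)-F(z')|^2\le C\langle x-z\rangle^2K(x)\big(1+V(z)U(z)\big)\mathcal E_z(F).$$
We have $|F(z')|^2\le V(z)\mathcal E_z(F)$ and $\mathcal E_z\le\langle x-z\rangle^2\mathcal E_x$. Testing $K$ on $e_x$ gives $1\le CU(x)K(x)$. So (4.1) holds with
$$\Gamma(x)=C(1+U(x))\inf_z\langle x-z\rangle^4(1+V(z))(1+U(z)).$$

For $v\le N^{C_0+3}$, use the points $z_j=x+jv^c$, $j\le r$, with $c=1/(2C_0+6)$. For larger $v$, use $z=x$. By (4.2), $P(\Gamma(x)>C_rv^7)\le Cv^{-rp}$ for every $r$. □

Let $R(x,y)=K(x,y)^2/(K(x)K(y))$ be the squared correlation of $Z$, and put $\mathcal Rh(x)=\int R(x,y)h(y)\,dy$.

**Lemma 4.2.** a) *If $1\le q<\alpha$, then $E\operatorname{tr}B^q\le CN$.*

b) *If $1\le q<q'$, then $\|\mathcal Rh\|_q\le C\|h\|_{q'}$ for every field $h\ge0$.*

*Proof.* Let $\bar g$ be the convolution of $g\ge0$ with $\langle\cdot\rangle^{-2}$. Since $K(x_i)\le1$ and $\varepsilon K\le1$, Jensen's inequality gives
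$$\int\bar g^{\,q}K\,d\eta\le C\int g^q(1+U)\,dx. \tag{4.3}$$

a) Let $\phi_j$ be the eigenfunctions of $B$, normalized in $L_2(\eta)$. Then $(s_j+\varepsilon)^{-1}=\int\phi_j^2dx\le\int\bar V\phi_j^2d\eta$, and $\sum_j\phi_j^2=K$. Hence $\operatorname{tr}B^q\le\int\bar V^qK\,d\eta$. Apply (4.3), Lemma 4.1 and Hölder's inequality.

b) Put $F_x=K(x,\cdot)/\sqrt{K(x)}$, so that $\int F_x^2d\eta=1$. By (4.1), $R(x,y)\le\Gamma(y)\mathcal E_y(F_x)$. Therefore $\mathcal Rh(x)\le\int\overline{h\Gamma}\,F_x^2\,d\eta$. For $q<r<q'$ it follows that
$$(\mathcal Rh(x))^r\le\int\overline{h\Gamma}(z)^r\,K(z)R(x,z)\,\eta(dz).$$
Now use $R(x,z)\le\Gamma(x)\mathcal E_x(F_z)$ and $\int\mathcal E_x(F_z)\,dx\le2$. With (4.3) this gives
$$\int(\mathcal Rh)^r\,\Gamma^{-1}dx\le C\int(h\Gamma)^r(1+U)\,dx .$$
Take expectations. Rotation invariance and two applications of Hölder's inequality finish the proof. □

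**5. The normal limit.** Let $\alpha>2$, and fix $q$ with $2<q<\min(\alpha,3)$. For fixed $t>0$, put $Q_t=\sum_j\xi_j^2/(s_j+t)$, and realize $Q$ as $Q_\varepsilon$.

Adding a point $x$ to a sample of size $n-1$ lowers $\operatorname{tr}B_t$ by
$$D_t(x)=\frac{\|B_te_x\|^2}{1+(B_te_x,e_x)}\le\frac1t ,$$
where $B_t$ refers to the smaller sample. The addition increases every eigenvalue of $A$, so $D_t$ decreases in $t$. Thus
$$0\le D_\varepsilon-D_t\le((B^2-B_t^2)e_x,e_x)\le(2t)^{q-2}(B^qe_x,e_x).$$
By Lemma 4.2 a), the right side has mean $O(t^{q-2})$. By Lemma 4.2 b), $D_\varepsilon\le\mathcal RK$ is bounded in $L_q$. Hence $\|D_\varepsilon-D_t\|_2\to0$ as $t\to0$, uniformly for large $n$.

The conditional variance of $Q-Q_t$ given the sample is at most $2t^{q-2}\operatorname{tr}B^q$. The Efron–Stein inequality, applied to the conditional mean, now gives
$$\lim_{t\to0}\limsup_nN^{-1}\operatorname{Var}(Q-Q_t)=0. \tag{5.1}$$
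In the same way $\operatorname{Var}Q=O(N)$. Since $\operatorname{tr}A=n$, Jensen's inequality gives $\operatorname{Var}Q\ge2E\operatorname{tr}B^2\ge cN$. Likewise $EQ\asymp N$.

For fixed $t$, expand $\operatorname{tr}B_t$ as a martingale along $x_1,\dots,x_n$. Its differences are bounded. The $i$-th conditional variance is the variance, in a uniform point $x$, of $E(D_t(x)\mid x_1,\dots,x_{i-1})$, with $D_t$ computed without $x_i$.

Changing another point changes $B_t$ and $B_t^2$ by operators of bounded trace norm. Since $\int e_x\otimes e_x\,dx$ is the identity, $D_t$ then changes by $O(1)$ in $L_1(dx)$. Each conditional variance therefore changes by $O(1/N)$. Their sum has bounded differences, so it equals its mean plus $O_p(\sqrt N)$.

The martingale central limit theorem [17, Corollary 3.1] now applies. It shows that $N^{-1/2}(\operatorname{tr}B_t-E\operatorname{tr}B_t)$ has a normal limit along any subsequence on which its variance converges.

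Given the sample, $Q_t-\operatorname{tr}B_t$ satisfies Lyapunov's condition. Its conditional variance $2\operatorname{tr}B_t^2$ has bounded differences too, and so is concentrated. Thus $Q_t$ is asymptotically normal with its own mean and variance. By (5.1), so is $Q$. This proves part a) for $Q$, with $a_n=EQ$ and $b_n^2=\operatorname{Var}Q$.

**6. The tail on a short circle.** From now on $\alpha<2$. Put
$$J=\lfloor N^{3/4}\rfloor,\quad \ell=N/J,\quad \delta=N^{-1/5},\quad v=N^{1/\alpha-1/200},\quad \bar v=N^{1/\alpha+1/200}.$$
On a circle of length $\ell$, take a Poisson process $\Pi$ of intensity $(1+\delta)n/N$. Let $\mathcal T'$ be the real trigonometric polynomials of period $\ell$ and type at most $\pi(1-\delta)$, with norm
$$\|F\|_\Pi^2=\sum_{x\in\Pi}F(x)^2+\varepsilon\int F^2dx .$$
Let $k(x,y)$ be the reproducing kernel, and $k(x)=k(x,x)$. Given $\Pi$, let $Z'$ be centred Gaussian with covariance $k$. Define $U$ as before, and set
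$$S=\int(1-v/k)_+Z'^2dx .$$
We represent $S$ as $\sum_i\mu_i\xi_i^2$, with the $\xi_i$ independent of $\Pi$. Here $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of the form $\int(1-v/k)_+F^2$ relative to $\|F\|_\Pi^2$. Their sum is $\int(k-v)_+$.

**Lemma 6.1.** a) *Uniformly for $0\le y\le\bar v$, $\;P(S>y)=\ell\max(y,v)^{-\alpha}N^{o(1)}$.*

b) *If $y=N^{1/\alpha+o(1)}$ and $a>0$ is fixed, then $P(S>ay)/P(S>y)\to a^{-\alpha}$.*

*Proof.* a) The function $k(x,\cdot)/\sqrt{k(x)}$ is bounded by $\varepsilon^{-1/2}$ on $\mathbb R$ and by $1$ on $\Pi$. By Lemma 3.2, when $\log y\asymp\log N$,
$$P\big(\max_{|x|\le1}k(x)>y\big)\le y^{-\alpha}N^{o(1)}. \tag{6.1}$$
The majorizing event depends on a window of length $O(\log^2N)$. Outside an event of probability $\ell^2v^{-2\alpha}N^{o(1)}$, therefore,
$$\operatorname{diam}\{k>v\}=O(\log^2N),\qquad \max_i\xi_i^2\le\log^2N,\qquad\max U\le\log^2N. \tag{6.2}$$
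Under (6.2), $S\le C\log^4N\cdot\max k$. Also $S=0$ if $\max k\le v$. This gives the upper bound.

For the lower bound we may take $y\ge v$. Fix a small $c>0$ and define $L$ by $e^{2\tau L}=y^{1+c}$. Apply the large deviation lower bound in disjoint windows. With probability at least $\ell y^{-\alpha(1+c)}N^{-o(1)}$, some centre $j$ has $d(j)=o(1)$, and $\max U\le\log^2N$.

Periodize the function of Lemma 3.3, centred at $j$, with $\pi_L=\pi(1-\delta)$. Its norm is at most $e^{o(L)}$. The integral of $\Sigma$ over $[j-L,j+L]$ is $O(\zeta L^2)$, and $\zeta$ is arbitrarily small. The lower bound of Lemma 3.3 then gives $k\ge4y$ on a set of measure at least $1$. Hence $E(S|\Pi)\ge3y$, and $P(S>y|\Pi)$ is bounded below by the Paley–Zygmund inequality. Let $c\to0$.

b) Put $L=(\theta\tau)^{-1}\log N$, so that $y=e^{(2\tau+o(1))L}$ and $P(S>y)=\ell N^{-1+o(1)}$. Fix $r_0<1/2$ with $|u_0-\tau|\le\tau/10$ on $[-r_0,r_0]$. Take $\zeta=\min(1,\tau/(160\rho))$.

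*Step 1. Typical configurations.* For each small $\delta_1>0$ there is $c>0$ such that the following hold outside an event of probability $\ell N^{-1-c}$.

(i) The bounds (6.2) hold, and $\max k\le N^{2/\alpha}$.

(ii) Every integer $j$ within distance $1$ of $\{k>N^{1/\alpha-c}\}$ has $d(j)\le\delta_1$.

(iii) Any two integers with $d\le2\delta_1$ are within $2L$ of each other.

(iv) If $d(j)\le\delta_1$, then $\Sigma(x)\le\tau L/10$ for all $x\in\Pi\cap[j-L,j+L]$, with $x$ omitted from $\Sigma$.

Property (i) follows from (6.1) and (6.2), and (ii) from Lemma 3.2. For (iii), note that $d(j)\le2\delta_1$ forces an event of probability at most $N^{-0.9}$ in $[j-L,j+L]$. Such events are independent for disjoint windows.

For (iv), let $\widetilde P$ have intensity $\max(\nu((x-j)/L),\delta_2)$ on $[j-2L,j+2L]$. Choose $\delta_2$ small, and then $\delta_1$. On $\{d(j)\le\delta_1\}$ we have $dP/d\widetilde P\le e^{-(\theta\tau-\tau/100)L}$. For a fixed $x$, $\widetilde Ee^{\Sigma(x)/2}\le e^{4\rho\zeta L}$. By Mecke's formula [18] and Markov's inequality, the bound in (iv) fails with $\widetilde P$-probability at most $CLe^{-\tau L/40}$. This proves (iv).

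Let $\delta_1\to0$ so slowly that the exceptional probability is $o(P(S>y))$, that $\delta_1L\to\infty$, and that $N^{1/\alpha-c}\log^4N=o(y)$. Let $\mathcal A$ be the non-exceptional part of $\{S>y\}$. Denote by $j(\Pi)$ the first integer minimizing $d$.

On $\mathcal A$, take $j(\Pi)$ as origin. By (i) and (ii), $d(0)\le\delta_1$. The density $\nu$ is continuous and vanishes only at $0$. So (iii) places every integer with $d\le2\delta_1$ within $o(L)$ of the origin. This has two consequences. Adding or deleting a bounded number of points moves $j(\Pi)$ by $o(L)$. Also, for an interval $I_0\ni0$ of length $o(L)$,
$$\int_{x\notin I_0}(k-v)_+\,dx=o(y/\log^2N). \tag{6.3}$$

*Step 2. Exact zeros.* Call the $O(L)$ points of $\Pi\cap[-r_0L,r_0L]$ inner. Take $F_0$ from Lemma 3.3. By (iv), $|F_0'(x)|\ge e^{(0.8\tau-o(1))L}$ at each inner point $x$.

Consider the function $F_0(z)/((z-x)F_0'(x))$. It equals $1$ at $x$ and vanishes at the other points of $\Pi\cap[-L,L]$. It is at most $e^{0.4\tau L}$ on $[-r_0L,r_0L]$, and at most $e^{-0.7\tau L}(1+z^2)^{-1}$ outside $[-L,L]$.

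Periodize these functions. Their matrix of values at the inner points is within $o(1)$ of the identity in norm. Subtracting the appropriate combination of them gives a linear map $F\mapsto F^0$ on $\mathcal T'$. The function $F^0$ vanishes at all inner points, the map $F\mapsto F-F^0$ has rank $O(L)$, and
$$\|F^0\|_\Pi\le(1+o(1))\|F\|_\Pi,\qquad \max_{I_0}|F-F^0|\le e^{\tau L/2}\|F\|_\Pi. \tag{6.4}$$
Here and in Step 3, the term $\varepsilon\int F^2$ is negligible. Indeed, by (i), Lemma 3.3 and Bernstein's inequality, all the integrals involved are at most $N^C\|F\|_\Pi^2$, with $C$ independent of $C_0$.

*Step 3. Moving one point.* Fix $t>0$ and a small $s>0$. Put $\Delta_1=[s,s+s^2]$ and $\Delta_2=t\Delta_1$. Let $\Pi'$ arise by moving a point $x\in\Pi$ to a position $x'$, where $x/L$ is within $o(1)$ of $\Delta_1$ and $x'/L$ is within $o(1)$ of $\Delta_2$. Define
$$F^*(z)=F^0(z)\,\frac{\sin(\pi(z-x')/\ell)}{\sin(\pi(z-x)/\ell)}\in\mathcal T'.$$
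It vanishes at all inner points of $\Pi'$. The ratio of sines is $1+O(s)$ outside $[-r_0L,r_0L]$, and it is $t+O(s)$ on $I_0$. Hence $\|F^*\|_{\Pi'}\le(1+Cs)\|F\|_\Pi$, and
$$\int_{I_0}F^{*2}\ge(t^2-Cs)\int_{I_0}F^2-C_s\int_{I_0}(F-F^0)^2. \tag{6.5}$$

We use an elementary consequence of the min–max principle. If forms satisfy $q_1\le q_2+q_3$ with $q_3\ge0$, then their ordered eigenvalues satisfy
$$\sum_i(\lambda_i(q_1)-\lambda_i(q_2))_+\le\operatorname{tr}q_3 .$$
Apply this three times.

- Passing from the form of $S(\Pi)$ to $\int_{I_0}F^2$ costs at most (6.3).
- Passing from $\Pi$ to $\Pi'$, by (6.5) and the min–max principle, gives the factor $t^2-Cs$. By (6.4) it costs $O(L^2e^{\tau L})$.
- Passing from $\int_{I_0}F^2$ to the form of $S(\Pi')$ costs at most $Lv$.

All three costs are $o(y/\log^2N)$. With the same $\xi_i$ for both configurations and a larger $C$, we obtain on $\mathcal A$
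$$S(\Pi')>(t^2-Cs)y. \tag{6.6}$$

*Step 4. Counting the moves.* Let $g(x,x',\Pi_0)$ be the indicator of the conditions
$$x\in j(\Pi_0)+L\Delta_1,\qquad x'\in j(\Pi_0)+L\Delta_2,\qquad (\Pi_0\cup\{x\},\xi)\in\mathcal A .$$
Mecke's formula gives
$$E\sum_{x\in\Pi}\int g(x,x',\Pi\setminus\{x\})\,dx'=E\sum_{x'\in\Pi}\int g(x,x',\Pi\setminus\{x'\})\,dx .$$
By Step 1, the left side is $(1+o(1))L^2\nu(\Delta_1)|\Delta_2|P(S>y)$.

A configuration contributing to the right side satisfies (6.6) and is one move away from a configuration in $\mathcal A$. So the right side is at most $(1+o(1))L^2\nu(\Delta_2)|\Delta_1|P(S>(t^2-Cs)y)$.

As $x\to0$, $\nu(x)\sim\rho(|x|/2)^\theta$. Hence $\nu(\Delta_1)|\Delta_2|/(\nu(\Delta_2)|\Delta_1|)\to t^{-\theta}$ as $s\to0$. Letting $s\to0$ and then $t^2\downarrow a$, we find
$$\liminf\frac{P(S>ay)}{P(S>y)}\ge a^{-\alpha}.$$
The same inequality for $ay$ and $1/a$ gives the matching upper bound. □

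**7. The stable limit.** Define $b_n$ by $JP(S>b_n)=1$. This is possible because $S$ has no positive atoms, and Lemma 6.1 a) gives $b_n=N^{1/\alpha+o(1)}$. Put $w=(1-v/K)_+$ and split
$$Q=\int(1-w)Z^2dx+\int wZ^2dx. \tag{7.1}$$

**Lemma 7.1.** *The first integral in (7.1) has variance $o(b_n^2)$. If $\alpha<1$, its mean is $o(b_n)$.*

*Proof.* Let $h=\min(K,v)$. Given the sample, the integral has mean $\int h$ and variance $2\int h\,\mathcal Rh$.

Adding a point $x$ to a sample of size $n-1$ lowers $K(y)$ by $K(x,y)^2/(1+K(x))\le R(x,y)K(y)$. Since $\min(u,v)/u$ is non-increasing in $u$, it lowers $\int h$ by at most $\mathcal Rh(x)$.

The Efron–Stein inequality and Lemma 4.2 b) bound the total variance by $CN\|h\|_{q'}^2$, for every $q'>2$. By Lemma 4.1 the variance is therefore at most $N^{1+o(1)}v^{2-\alpha}=o(b_n^2)$. For $\alpha<1$, the mean is at most $N^{1+o(1)}v^{1-\alpha}=o(b_n)$. □

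**Lemma 7.2.** *On a suitable probability space, $\int wZ^2dx=S_1+\dots+S_J+o_p(b_n)$, where the $S_j$ are independent copies of $S$.*

*Proof.* We omit errors and probabilities that are smaller than every negative power of $N$.

Embed the sample in a Poisson process $\Pi$ on $\mathbb T$ of intensity $(1+\delta)n/N$. Let $W$ be Gaussian white noise with control measure $\eta'=\sum_{x\in\Pi}\delta_x+\varepsilon\,dx$. Realize $Z(x)$ as the integral of $K(x,\cdot)$ against $W$, leaving out the additional atoms.

Cut $\mathbb T$ into $J$ arcs of length $\ell$ and close each arc into a circle. On each, define $k$ as in § 6, and put $Z'(x)=W(k(x,\cdot))$ and $w'=(1-v/k)_+$. This produces independent copies $S_j$ of $S$.

The *core* of an arc consists of its points at distance at least $N^{9/40}$ from its ends. The complement of the cores has length $O(N^{39/40})$. By (4.2) and (6.1), with probability tending to one, $w=w'=0$ off the cores and $K\le\bar v$ everywhere.

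Let
$$\chi(y)=\Big(\frac{\sin ay}{ay}\Big)^{2r},\qquad r=\lceil\log N\rceil,\quad a=\frac{\pi\delta}{2r}.$$
It has type $\pi\delta$ and satisfies $0\le\chi\le1=\chi(0)$. It is negligible for $|y|\ge N^{9/40}$.

Fix $x$ in a core, and put $f=\chi(\cdot-x)k(x,\cdot)$. Its $N$-periodization belongs to $\mathcal T$ and differs negligibly from its restriction to the arc. Conditionally on the points, the reproducing property gives
$$EZ(x)W(f)=k(x),\qquad EW(f)^2\le k(x).$$
Hence, at the point $x$, we have $k\le K$ and $E(Z-W(f))^2\le K-k$. Since $(1-\chi)^2\le1-\chi^2$, also
$$E(Z'-W(f))^2\le k-EW(f)^2\le k-k^2/K\le K-k .$$
Thus $E(Z-Z')^2\le4(K-k)$.

Put $\psi(u)=\min((u-v)_+,\bar v)$ and $D=\psi(K)-\psi(k)$. If $K\le\bar v$, then $w(K-k)\le D$ and $(w-w')k\le D$. Consequently, still conditionally on the points,
$$E|wZ^2-w'Z'^2|\le4\sqrt{\psi(K)D}+D. \tag{7.2}$$

It remains to bound $ED$, which we do by dilation. For $F\in\mathcal T$, the $\ell$-periodization of
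$$y\mapsto\chi(y-x)\,F\big(x+(1-3\delta)(y-x)\big)$$
belongs to $\mathcal T'$. So $K(x)\le(1+4\delta)\tilde k(x)$, where $\tilde k$ is computed on the arc from the sample dilated about $x$ by $(1-3\delta)^{-1}$.

The sample can be coupled to contain a Poisson process of intensity $(1-\delta)n/N$, and $\tilde k$ increases when points are deleted. Thus $\tilde k$ is dominated by the function $k$ of a Poisson process whose intensity differs from that of $\Pi$ by $O(\delta)$.

On an arc of length $\ell$, these two Poisson laws have likelihood ratio $1+O(N^{-1/20})$ whenever the number of points is within $N^{3/20}$ of its mean. The complementary event is negligible under both laws. By (6.1),
$$ED(x)\le CN^{-1/20}\,\bar v\,P(k(x)>v/2)\le N^{1/\alpha-1+1/50-1/20}.$$
By (4.2), $E\psi(K(x))\le N^{1/\alpha-1+1/50}$. Integrate (7.2) over the cores and use the Cauchy–Schwarz inequality. The total error is $O_p(N^{1/\alpha-1/200})=o_p(b_n)$. □

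*Proof of Theorem 2.1.* By Lemma 6.1 b), $JP(S>tb_n)\to t^{-\alpha}$ for every $t>0$.

Fix $p\in(\alpha,2)$. Lemma 6.1 b) holds along every sequence $y=N^{1/\alpha+o(1)}$. Hence there is $c>0$ such that $P(S>y/2)\le2^pP(S>y)$ for $b_nN^{-c}\le y\le b_n$ and large $n$. In this range, therefore, $JP(S>y)\le C(b_n/y)^p$. Below it we use Lemma 6.1 a). Integration gives
$$\lim_{t\to0}\limsup_nJb_n^{-2}E\min(S,tb_n)^2=0 .$$

These are the classical conditions for convergence of the centred sums $b_n^{-1}\sum_jS_j$ to $\mathcal S_\alpha$ [19, § 25]. If $\alpha<1$, the same calculation with $p<1$ gives $\lim_{t\to0}\limsup_nJb_n^{-1}E\min(S,tb_n)=0$, so no centring is needed. Lemmas 7.1 and 7.2 now give the limit in b) for $Q$.

If $\alpha>1$, then $EQ=O(N)$ and $b_n=o(N)$. At least half of the $s_j$ are at most $2n/N$, so $Q\ge cN$ with probability tending to one. Hence $a_n\asymp N$.

Finally we return to $T_n$, in both cases a) and b). Let $\Lambda=\|B\|$. Given the sample, $Q$ contains the independent summand $\Lambda\xi_1^2$. So, for every $M$,
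$$P(|Q-a_n|\le Mb_n\mid x_1,\dots,x_n)\le C(Mb_n/\Lambda)^{1/2}.$$
Tightness of $(Q-a_n)/b_n$ therefore forces $\Lambda=O_p(b_n)$. As $C_0$ is large, it follows that $\|A^{-1}\|=O_p(b_n)$ and $\sum_j\xi_j^2/s_j=Q+o_p(1)$.

Write $f=m-m_\lambda$ on $\mathbb T$. Then $f\perp\mathcal T$ and
$$NT_n=\|f\|^2+\|\sigma Z_0+H\|^2,\qquad Z_0=A^{-1}\sum_i\xi_ie_{x_i},\qquad H=A^{-1}\sum_if(x_i)e_{x_i}.$$
By 3°, $\|f\|^2=o(1)$ and
$$\|H\|^2\le\|A^{-1}\|\sum_if(x_i)^2=o_p(b_n).$$
Given the sample, $(Z_0,H)$ is centred with variance at most $\|A^{-1}\|\,\|H\|^2=o_p(b_n^2)$. Thus $\sigma^{-2}NT_n=\|Z_0\|^2+o_p(b_n)$. Since $\|Z_0\|^2$ is distributed as $\sum_j\xi_j^2/s_j$, the theorem follows. □
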